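\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{How many random nodes does a spectral method need? Curvature flow and pinning for the Allen--Cahn equation on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to one logarithm, the number $m$ of random quadrature nodes with which the hyperinterpolation scheme of Wu and Yuan reproduces the long-time dynamics of the Allen--Cahn equation on $\Sp$. Let $\nu\to0$ be the interface width, let the time step $\tau\in(0,1/2)$ be fixed, and let the polynomial degree be any sufficiently large power of $1/\nu$. If $m\gg\nu^{-7/2}\log(1/\nu)$, the computed interface converges to motion by geodesic curvature, slowed by the exact factor $1+2\tau/5$. If $\nu^{-2-b}\le m\le c\,\nu^{-7/2}$ with $b>0$ and $c$ small, it stays near its initial position forever. The effective maximum principle and a discrete energy law hold in both regimes, so neither detects the failure. The threshold does not depend on the degree. Consequently, a Marcinkiewicz--Zygmund inequality is not sufficient for correct dynamics, even with a constant tending to zero. Nor is it necessary: the scheme can converge with far fewer nodes than unknowns.
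\end{abstract}

\textbf{Keywords:} spectral method, hyperinterpolation, random quadrature, Allen--Cahn, sharp interface limit, pinning, Marcinkiewicz--Zygmund

\section{Introduction}

Phase-field equations are solved in order to track interfaces. We consider the Allen--Cahn equation on the unit sphere,
\begin{equation}\label{AC}
u_t=\nu^2\Delta u-f(u),\qquad f(u)=F'(u)=u^3-u,\qquad F(u)=\tfrac14(u^2-1)^2 .
\end{equation}
For small $\nu$, its solutions are close to $\pm1$ outside layers of width $\nu$, and on the time scale $\nu^{-2}$ these layers move by their curvature; see \cite{Chen,ESS} for the Euclidean theory. Wu and Yuan \cite{WY} proposed the scheme
\begin{equation}\label{scheme}
\frac{u^{n+1}-u^n}{\tau}=\nu^2\Delta u^{n+1}-\mathcal{L}_Nf(u^n),\qquad
\mathcal{L}_Ng=\sum_{\ell=0}^N\sum_{k=1}^{2\ell+1}\Big(\sum_{j=1}^mw_jg(x_j)Y_{\ell,k}(x_j)\Big)Y_{\ell,k}.
\end{equation}
Here $u^n$ belongs to the space $\mathbb{P}_N$ of spherical polynomials of degree at most $N$, the $Y_{\ell,k}$ are orthonormal spherical harmonics, and $\mathcal{L}_N$ is Sloan's hyperinterpolation operator \cite{Sloan}. In place of quadrature exactness they assume the Marcinkiewicz--Zygmund (MZ) inequality
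\begin{equation}\label{MZ}
\Big|\sum_{j=1}^m w_jg(x_j)^2-\|g\|_{L^2}^2\Big|\le\eta\|g\|_{L^2}^2\qquad\forall g\in\mathbb{P}_N,
\end{equation}
which allows random nodes. In this paper we find how many random nodes are needed for \eqref{scheme} to move interfaces correctly.

\subsection{Motivations}

\noindent\textbf{Motivation I: Long-time simulation.}
Building on Li \cite{Li}, the paper \cite{WY} proves an effective maximum principle with $\tau$ independent of $\nu$, and on that basis recommends the scheme for long computations. Stability does not tell us where the interface is after $\nu^{-2}$ steps. Convergence of discrete interfaces is known for finite element methods on sufficiently fine meshes \cite{NV,FP}, and the slowing of interfaces by convex--concave splitting is analyzed in \cite{DOSW}. We know of no such theory for a spectral method on random nodes.

\smallskip
\noindent\textbf{Motivation II: The cost of random samples.}
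For independent uniform nodes, \eqref{MZ} holds with high probability when $m\ge CN^2\log N/\eta^2$ \cite{LM}. On $\Sp$, the theorems of \cite{WY} ask for $\eta=O(N^{-e})$ with $e>1$, which this estimate provides only for $m\gg N^4$. The approximation theory of inexact hyperinterpolation \cite{AW,Wu} concerns a single application of $\mathcal{L}_N$. It does not show whether \eqref{MZ} is the right condition for an evolution problem.

\smallskip
\noindent\textbf{Motivation III: Quadrature error as a random medium.}
The same nodes are used at every step, so the quadrature error acts as frozen disorder. At the scale of the interface its relative size is about $\delta=(m\nu^2)^{-1/2}$, and the force due to curvature is of order $\nu$. Comparing these two numbers suggests $m\gg\nu^{-4}$. However, a scaling argument of Larkin \cite{Larkin}, applied to interfaces by Bruinsma and Aeppli \cite{BA}, predicts that an elastic line in disorder of strength $\delta$ resists only a force of order $\delta^{4/3}$. The balance $\delta^{4/3}=\nu$ gives $m=\nu^{-7/2}$, which is the threshold we prove. Related rigorous work covers pinning by random obstacles \cite{DDS,DJS,CDO}, pinning of Allen--Cahn fronts in periodic media \cite{FM}, and homogenization of forced curvature flow \cite{FI}.

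\subsection{Setting and main results}

The nodes $x_1,\dots,x_m$ are independent and uniform on $\Sp$, and $w_j=4\pi/m$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. We also treat the \emph{filtered scheme}, in which the terms of degree $\ell$ in $\mathcal{L}_N$ are multiplied by $\chi(\ell/N)$, as in \cite{SW}.

\begin{assumption}\label{ass}
Fix $\tau,b\in(0,1/2)$ and $u_0\in C^\infty(\Sp)$ with $\|u_0\|_\infty\le1$. Suppose that $\Gamma_0=\{u_0=0\}$ is nonempty and that $\nabla u_0\neq0$ on $\Gamma_0$. As $\nu\to0$,
\begin{enumerate}
\item[\rm(I)] $m\ge\nu^{-2-b}$;
\item[\rm(II)] $\nu^{-3/2-b}\le N\le\nu^{-1/b}$, or only $\nu^{-1-b}\le N\le\nu^{-1/b}$ for the filtered scheme;
\item[\rm(III)] $u^0\in\mathbb{P}_N$, and $\|u^0-u_0\|_\infty\le\nu^b$ with probability tending to one.
\end{enumerate}
\end{assumption}

The polynomial $u^0$ may depend on the nodes. Each value of $\mathcal{L}_Nu_0$ is a mean of $m$ independent variables whose size and variance are $O(N^2)$. Hence, by Bernstein's inequality on a fine net, the choice $u^0=\mathcal{L}_Nu_0$ of \cite{WY} satisfies (III) if $m\ge N^2\nu^{-3b}$. The hyperinterpolant of degree $\lceil\nu^{-1/2}\rceil$ always does.

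From now on $t$ denotes slow time, and $t_n=n\tau\nu^2$. Let $(\Gamma_t)_{t\in I}$ be a smooth family of finite unions of disjoint simple closed curves, starting from $\Gamma_0$. Let $d_t$ be the signed distance to $\Gamma_t$, with $d_0u_0\ge0$. The normal velocity and geodesic curvature are the values of $V=-\partial_td_t$ and $\kappa=-\Delta d_t$ on $\Gamma_t$. We say that the scheme \emph{follows} this family if, for every $\rho>0$, with probability tending to one,
\[
|u^n(x)-\operatorname{sgn}d_{t_n}(x)|\le\rho\quad\text{for all $n,x$ with } t_n\in I,\ t_n\ge\rho,\ |d_{t_n}(x)|\ge\rho .
\]
Our main result is the following dichotomy.
\begin{itemize}
\item If $m\nu^{7/2}/\log(1/\nu)\to\infty$, the scheme follows the flow $V=\kappa/(1+2\tau/5)$ on every compact time interval on which that flow is smooth (Theorem \ref{thm:flow}).
\item If $m\nu^{7/2}\le c(\Gamma_0)$, the scheme follows the constant family $\Gamma_t=\Gamma_0$ on $[0,\infty)$ (Theorem \ref{thm:pin}).
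\end{itemize}

\subsection{Outline}
Section \ref{sec:pre} estimates the random quadrature error. Section \ref{sec:stab} proves stability and shows that the numerical solution shadows an order-preserving iteration, with a defect much smaller than $\delta^{4/3}$. Section \ref{sec:motion} constructs barriers for that iteration and proves both halves of the dichotomy. Section \ref{sec:conc} discusses consequences and limitations.

\section{Preliminaries}\label{sec:pre}

\subsection{Rescaling and conventions}
We magnify $\Sp$ to the sphere $M$ of radius $1/\nu$. Unless stated otherwise, the Laplacian, the area measure $\omega$, the distance $d(x,y)$ and all norms now refer to $M$. Put
\[
\lambda=\frac{m\nu^2}{4\pi},\qquad \mu=\frac1\lambda\sum_{j}\bm{\delta}_{x_j},\qquad \xi=\mu-\omega,\qquad \delta=\max\{\lambda^{-1/2},\nu\},\qquad K=\nu N,
\]
where $\bm{\delta}_x$ is a unit point mass. Thus $\nu\le\delta\le C\nu^{b/2}$. We abbreviate $P=\log^2(1/\nu)$.

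A harmonic of degree $\ell$ is said to have \emph{frequency} $\nu\ell$, and $S_r$ denotes the multiplier $\chi(\nu\ell/r)$. Let $\Pi$ be the orthogonal projection onto $\mathbb{P}_N$, or $\Pi=S_K$ for the filtered scheme. With $R=(1-\tau\Delta)^{-1}$, the scheme reads
\begin{equation}\label{scaled}
u^{n+1}=Ru^n-\tau R\Pi\big(f(u^n)\mu\big).
\end{equation}

We fix a small $\varepsilon>0$ and set
\[
r_0=\nu^{-\varepsilon},\qquad \xi_0=S_{r_0}\xi,\qquad a=1+\xi_0 .
\]
Both $A\lesssim B$ and $A=\Ot(B)$ mean $|A|\le C\nu^{-C_0\varepsilon}B$. Constants $C$ never depend on $\nu$ or $n$. The exponent $C_0$ may change from line to line but is bounded by an absolute constant, and $\varepsilon$ is chosen so that $\varepsilon$ and all the $C_0\varepsilon$ are less than $b/100$. In particular, $\Ot(\delta^{3/2})=o(\delta^{7/5})$. A quantity is \emph{negligible} if it is $O(\nu^j)$ for every $j$. We always take $\nu$ small.

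\subsection{Spectral multipliers}
The spheres $M$ have uniformly bounded geometry, so the following standard facts hold uniformly in $\nu$.

The operator $R$ has a positive kernel of mass one, and the mass at distance greater than $P$ is negligible. By elliptic regularity, $\|Rg\|_{C^{j+1}}\le C_j\|g\|_{C^j}$. If $\varphi$ ranges over a bounded set of even functions in $C_c^\infty(\mathbb{R})$ and $r\ge1$, the kernel of $\varphi(\sqrt{-\Delta}/r)$ is bounded by $Cr^2(1+rd(x,y))^{-4}$ \cite{CGT}. This applies to $S_r$, to $r^2R(S_r-S_{r/2})$, and to $RS_r$ when $r\le2$. Jackson's inequality gives $\|g-S_rg\|_\infty\le C_jr^{-j}\|g\|_{C^j}$, and Bernstein's polynomial inequality gives $\|\nabla g\|_\infty\le r\|g\|_\infty$ if $g$ has frequency at most $r$ \cite{DX}.

For continuous $g$ and $\alpha\in\{0,\frac12,1\}$, define
\[
|g|_\alpha=\|g\|_\infty+\sup_{x,y}\frac{|g(x)-g(y)|}{(d(x,y)+\delta)^\alpha}.
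\]
These norms are submultiplicative and bounded by $C\|g\|_{C^1}$. If $g$ has frequency at most $r$, with $r\ge1$, then
\begin{equation}\label{bern}
|g|_{1/2}\le C\min\{r,1/\delta\}^{1/2}\|g\|_\infty .
\end{equation}

\subsection{Random quadrature errors}
By projecting a square grid from a cube, partition $M$ into \emph{unit cells} $Q$ of diameter and area comparable to one. Dyadic refinement divides each of them into $4^i$ cells of generation $i$, of diameter $O(2^{-i})$. For a bounded function $H$, write $A(H)=\sum_Q\|H\|_{L^2(Q)}$.

\begin{lemma}\label{lem:disc}
Let $H$ be deterministic. Outside an event of negligible probability,
\[
\Big|\int gH\dd\xi\Big|\lesssim\big(\delta^\alpha A(H)+\delta^2\|H\|_\infty\big)|g|_\alpha\qquad\text{for all $g$ and }\alpha\in\{0,\tfrac12,1\}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the supremum of the left side over $|g|_\alpha\le1$. We use dyadic chaining, as in \cite{Dudley}. Let $g_i$ be a piecewise constant interpolant of $g$ on generation $i$, for $0\le i\le i_*=\lceil\log_2(1/\delta)\rceil$. Then $|g_0|\le1$, $|g_i-g_{i-1}|\le C2^{-i\alpha}$ and $|g-g_{i_*}|\le C\delta^\alpha$. Therefore
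\[
Z\le C\sum_{i\le i_*}2^{-i\alpha}\sum_{Q'\text{ of generation }i}\Big|\int_{Q'}H\dd\xi\Big|+C\delta^\alpha\int|H|\dd(\mu+\omega).
\]
Each $\int_{Q'}H\dd\xi$ has mean zero and standard deviation at most $\delta\|H\|_{L^2(Q')}$. By Cauchy--Schwarz, the inner sum has expectation at most $2^i\delta A(H)$. Hence $\E Z\le C\delta^\alpha A(H)\log(1/\nu)$. Bousquet's form of Talagrand's inequality \cite{Bousquet} gives
\[
Z\le2\E Z+\sqrt{2P}\,\delta\|H\|_{L^2}+4P\delta^2\|H\|_\infty
\]
with probability at least $1-e^{-P}$. Finally, $\|H\|_{L^2}\le A(H)$.
\end{proof}

Define the error operator $\mathcal{D}g=\tau R(1-\Pi)g-\tau R\Pi(g\xi)$, and fix an integer $k\ge10/\varepsilon$.

\begin{lemma}\label{lem:good}
Outside an event of negligible probability, the following hold for all $g$, all $\alpha\in\{0,\frac12,1\}$ and all unit cells $Q$:
\begin{gather}
\|\xi_0\|_{C^3}\lesssim\delta,\qquad \|S_{r_0/4}(g\xi)\|_\infty\lesssim\delta^\alpha|g|_\alpha,\qquad \Big|\int_Qg\dd\xi\Big|\lesssim\delta|g|_1,\label{low}\\
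|\mathcal{D}g|_{1/2}\lesssim\min\big\{\|g\|_\infty,\ \nu^{b/4}|g|_{1/2},\ \delta\|g\|_{C^{2k}}\big\}.\label{Dbound}
\end{gather}
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:disc} to the indicators of the unit cells and to kernels $H(x,\cdot)$, with $x$ in a net of cardinality polynomial in $1/\nu$. The Lipschitz constants of these kernels and the total variation of $\xi$ are polynomially bounded, so the estimates extend to all $x$. The kernels of $S_{r_0}$ and $S_{r_0/4}$, with Bernstein's polynomial inequality, give \eqref{low}.

Choose $r_*\in[1,2)$ such that $K/r_*$ is a power of two, and write
\[
R\Pi=RS_{r_*}+\sum_{r=2r_*,4r_*,\dots,K}R(S_r-S_{r/2})+D,\qquad D=R(\Pi-S_K).
\]
The smooth piece with index $r$ has a kernel bounded by $C(1+rd)^{-4}$, so $A(H)\le C/r$ and $\|H\|_{L^1}\le C/r^2$. By Lemma \ref{lem:disc} and \eqref{bern}, it contributes $\Ot\big((r^{-1/2}\delta^\alpha+\delta^{3/2})|g|_\alpha\big)$ to $|R\Pi(g\xi)|_{1/2}$.

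For the filtered scheme $D=0$. Otherwise, the multiplier of $D$ is supported in $N/2\le\ell\le N$ and has total variation $O(K^{-2})$. The projection onto $\mathbb{P}_n$ has kernel $\frac{\nu^2(n+1)}{4\pi}P_n^{(1,0)}(\cos\nu d)$, where the Jacobi polynomial satisfies \cite[Theorem 7.32.2]{Szego}
\[
|P_n^{(1,0)}(\cos\phi)|\le Cn^{-1/2}(\phi+1/n)^{-3/2}(\pi-\phi+1/n)^{-1/2}.
\]
Summation by parts yields $|D(x,y)|\le C(1+Kd)^{-3/2}(\pi-\nu d+1/N)^{-1/2}$. Consequently,
\[
\|D(x,\cdot)\|_\infty\le C,\quad \|D(x,\cdot)\|_{L^1}\le CK^{-3/2}\nu^{-1/2},\quad A(D(x,\cdot))\le C(K^{-1}+K^{-3/2}\nu^{-1/2}).
\]
Since $K\ge\nu^{-1/2-b}$, we have $K^{1/2}A(D(x,\cdot))\le C$ and $K^{1/2}\|D(x,\cdot)\|_{L^1}\le C\nu^b$. Adding the $O(\log(1/\nu))$ pieces gives
\begin{equation}\label{noise}
|R\Pi(g\xi)|_{1/2}\lesssim\delta^\alpha|g|_\alpha .
\end{equation}
Next, $R(1-\Pi)=\sum_{r=2K,4K,\dots}R(S_r-S_{r/2})-D$. The $L^1$ bounds and \eqref{bern} show that $|R(1-\Pi)g|_{1/2}\le C\nu^b\|g\|_\infty$. On the right we may replace $g$ by $g-S_{K/2}g$, whose uniform norm is at most $C\nu\|g\|_{C^{2k}}$. Together with \eqref{noise}, this proves \eqref{Dbound}.
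\end{proof}

Henceforth we work on the event where \eqref{low}--\eqref{noise} and the bound in (III) hold.

\section{$L^\infty$ stability and reduction to a monotone scheme}\label{sec:stab}

Define
\[
\T u=R(u-\tau f(u)),\qquad \T_au=R(u-\tau af(u)).
\]
Since $\tau<1/2$ and $a=1+o(1)$, both maps preserve order among functions with values in a fixed neighborhood of $[-1,1]$. By \eqref{scaled},
\[
u^{n+1}=\T u^n+e^n,\qquad e^n=\mathcal{D}f(u^n).
\]
We compare $u^n$ with the smooth function $v^n$, where $v^n=\T^nu_0$ for $n\le2k$ and $v^n=\T^{2k}u^{n-2k}$ for $n>2k$.

\begin{theorem}[Stability on both sides of the threshold]\label{thm:stab}
Under Assumption \ref{ass}, with probability tending to one, $\sup_{n\ge0}\|u^n\|_\infty\le1+\nu^{b/4}$. For the unfiltered scheme, the energy
\[
\mathcal{E}_m(u)=\frac{\nu^2}{2}\int_{\Sp}|\nabla u|^2+\frac{4\pi}{m}\sum_{j=1}^mF(u(x_j)),
\]
written on the unit sphere, also satisfies $\mathcal{E}_m(u^{n+1})\le\mathcal{E}_m(u^n)$ for all $n\ge0$.
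\end{theorem}
\begin{proof}
Step 1: Uniform bound. We prove by induction that $\|u^n\|_\infty\le1+\nu^{b/4}$ and $|e^n|_{1/2}\le\nu^{b/3}$. By (III) and \eqref{Dbound}, $|e^0|_{1/2}\lesssim\delta+\nu^b$, which settles $n=0$.

The map $u\mapsto u-\tau f(u)$ is odd, is increasing near $[-1,1]$, and sends $1+x$ to at most $1+(1-2\tau)x$ for $x\ge0$. Thus the two bounds at step $n-1$ give the bound on $u^n$. Each application of $\T$ gains a derivative, and $\T$ is Lipschitz from bounded subsets of $L^\infty$ into $C^1$. Hence, for $n\ge1$ and with $e^i=0$ for $i<0$,
\[
\|v^n\|_{C^{2k}}\le C,\qquad |u^n-v^n|_{1/2}\le C\Big(\nu^b\mathbf{1}_{n\le2k}+\sum_{i=1}^{2k}|e^{n-i}|_{1/2}\Big).
\]
Applying \eqref{Dbound} to $f(v^n)$ and to $f(u^n)-f(v^n)$ gives
\[
|e^n|_{1/2}\lesssim\delta+\nu^{b/4}\Big(\nu^b\mathbf{1}_{n\le2k}+\sum_{i=1}^{2k}|e^{n-i}|_{1/2}\Big),
\]
which closes the induction. In this recursion, the contribution of the initial error gains a factor $\nu^{b/8}$ every $2k$ steps. Since $\delta\ge\nu$, there is an $n_0$ independent of $\nu$ such that
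\begin{equation}\label{rough}
|e^n|_{1/2}+|u^n-v^n|_{1/2}\lesssim\delta\qquad(n\ge n_0).
\end{equation}

Step 2: Energy. The map $w\mapsto R\Pi(w\xi)$ is self-adjoint on $\mathbb{P}_N$ for the inner product $\langle(1-\tau\Delta)\cdot,\cdot\rangle$. By \eqref{noise} with $\alpha=1/2$, its eigenvalues are $o(1)$. Therefore
\[
\Big|\int w^2\dd\xi\Big|\le o(1)\big(\|w\|_{L^2}^2+\tau\|\nabla w\|_{L^2}^2\big)\qquad\forall w\in\mathbb{P}_N .
\]
Test the scheme with $w=u^{n+1}-u^n$ and use Taylor's formula with $f'\le2+o(1)$. This gives
\[
\nu^{-2}\big(\mathcal{E}_m(u^{n+1})-\mathcal{E}_m(u^n)\big)\le-\frac1\tau\|w\|_{L^2}^2-\frac12\|\nabla w\|_{L^2}^2+(1+o(1))\int w^2\dd\mu\le0 .\qedhere
\]
\end{proof}

An error $\Ot(\delta)$ per step is larger than the force $\delta^{4/3}$ that we need to resolve. The next lemma shows that only the smooth part $\xi_0$ of the quadrature error matters at that order.

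\begin{lemma}[Monotone shadow]\label{lem:shadow}
For $n\ge n_0+k$, the functions $U^n=\T_a^ku^{n-k}$ satisfy
\[
\|U^n-u^n\|_\infty\lesssim\delta,\qquad\|U^{n+1}-\T_aU^n\|_\infty\lesssim\delta^{3/2}.
\]
\end{lemma}
\begin{proof}
For $n\ge n_0$, put $\tilde e^n=u^{n+1}-\T_au^n=e^n+\tau R(\xi_0f(u^n))$. Then $\|\tilde e^n\|_\infty\lesssim\delta$, which gives the first estimate.

Let $S=S_{r_0/4}$. Since $S\Pi=S$,
\[
S\tilde e^n=-\tau RS\big(f(u^n)(\xi-\xi_0)\big).
\]
Write $f(u^n)=Sf(v^n)+g$. Jackson's inequality and \eqref{rough} give $|g|_{1/2}\lesssim\delta$. The product of $Sf(v^n)$ with the kernel of $S$ has frequency at most $r_0/2$, so it is orthogonal to $\xi-\xi_0$. Only $g$ contributes, and \eqref{low} yields $\|S\tilde e^n\|_\infty\lesssim\delta^{3/2}$.

The expression $\T_a^ku$ is a continuous polynomial in $(a,u)\in L^\infty\times L^\infty$. Expanding about $(1,v^{n+1})$, we find
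\[
U^{n+k+1}-\T_aU^{n+k}=\T_a^k(u^{n+1})-\T_a^k(u^{n+1}-\tilde e^n)=\mathcal{B}\tilde e^n+\Ot(\delta^2),
\]
where $\mathcal{B}=R\beta_{k-1}\cdots R\beta_0$ and $\beta_i=1-\tau f'(\T^iv^{n+1})$. The functions $\beta_i$ are bounded in $C^{2k}$. Hence $\mathcal{B}$ is uniformly bounded on $L^\infty$, and also from $H^{2-2k}(M)$ to $H^2(M)\subset L^\infty$. The first bound applies to $S\tilde e^n$. The remainder $(1-S)\tilde e^n$ contains only frequencies above $r_0/8$, so its $H^{2-2k}$ norm is at most $Cr_0^{2-2k}\nu^{-1}\le\nu^2$.
\end{proof}

\section{Interface motion}\label{sec:motion}

\subsection{Barriers}

Let $q(y)=\tanh(y/\sqrt2)$. Direct calculation gives
\begin{equation}\label{q}
q''=f(q),\qquad f'(q)=2-3\sqrt2\,q',\qquad\int(q'')^2=\frac25\int(q')^2 .
\end{equation}
The function $\psi=q'q''/\int(q')^2$ is odd and decays exponentially with all its derivatives.

Let $(\Sigma_t)_{t\in I}$ be a smooth family of finite unions of disjoint simple closed curves on $\Sp$, independent of $\nu$, each separating a positive side from a negative side. Either $I=[0,T]$, or $I=[0,\infty)$ and the family is constant. Its velocity $V$ and curvature $\kappa$ are measured on the unit sphere. All constructions below are made separately near each component.

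On $M$, let $s$ be arclength along the magnified curve. Let $X_t(s,z)$, $z\in\mathbb{R}$, be the normal geodesic directed into the positive side. Different times are compared through a smooth constant-speed parametrization. In this way one time step changes $X_t$ by $O(\nu)$, with all derivatives, and changes the scale of $s$ by a factor $1+O(\nu^2)$. In the tube $|z|\le\nu^{-1/2}$ the metric is $\mathrm{d}z^2+J^2\mathrm{d}s^2$ with $J=\cos\nu z-\kappa\sin\nu z$, and so
\begin{equation}\label{lap}
\Delta=\partial_z^2+\partial_s^2-\nu\kappa\,\partial_z+O(\nu|z|)\partial_s^2+O(\nu^2|z|)\partial_s+O(\nu^2|z|)\partial_z .
\end{equation}
The force of the quadrature error on a layer at height $c$ is
\[
\Phi_t(s,c)=\int_{\mathbb{R}}\xi_0(X_t(s,z))\,\psi(z-c)\dd z .
\]
By \eqref{low}, it is $\Ot(\delta)$, as are its derivatives in $(s,c)$ up to order three.

The next lemma adapts the method of sub- and supersolutions, in the form used by Chen \cite{Chen}, to a fixed time step and a rough medium.

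\begin{lemma}[Barrier criterion]\label{lem:barrier}
Suppose that $u_0<0$ on $\Sigma_0$ and on its negative side. Let $\delta^{7/5}\le\gamma\le\delta$. Suppose that for $t_n\in I$ there are periodic functions $h^n(s)$ such that, uniformly in $n$,
\begin{gather}
\|h^n\|_\infty\lesssim1,\qquad\|h^n_s\|_{W^{2,\infty}}\lesssim\delta^{2/3},\qquad\|h^{n+1}-h^n\|_{C^2}=o(\gamma),\label{hreg}\\
\Lambda^n:=h^n_{ss}+\Phi_{t_n}(s,h^n)+\nu\big(\kappa-(1+\tfrac25\tau)V\big)\ge5\gamma .\label{hineq}
\end{gather}
Then $u^n=-1+o(1)$ on the negative side of $\Sigma_{t_n}$ outside the tube, uniformly for $n\ge P$ with $t_n\in I$.
\end{lemma}
\begin{proof}
Step 1: A corrector. The operator $\mathcal{H}=-\partial_y^2+f'(q)$ on $L^2(\mathbb{R})$ has the positive ground state $q'$, with eigenvalue zero, and essential spectrum $[2,\infty)$. It is therefore bounded below by a positive constant on $(q')^\perp$. If $g(s,y)$ is periodic in $s$ and orthogonal to $q'$ for every $s$, then
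\[
\phi(s,\cdot)=\frac12\int_{\mathbb{R}}e^{-|s-s'|\sqrt{\mathcal{H}}}\,\mathcal{H}^{-1/2}g(s',\cdot)\dd s'
\]
solves $(\mathcal{H}-\partial_s^2)\phi=g$, and
\begin{equation}\label{cor}
\|\phi\cosh y\|_{C^{j+1}}\le C\|g\cosh y\|_{W^{j,\infty}},\qquad j=1,2 .
\end{equation}
Indeed, the formula bounds $\phi$ in $L^\infty_sL^2_y$, and local elliptic estimates then bound it in $L^\infty$. The equation $(2-\partial_s^2-\partial_y^2)\phi=g+3\sqrt2\,q'\phi$ and the maximum principle give the decay $e^{-|y|}$. Schauder estimates complete the proof of \eqref{cor}.

Put $y=z-h^n(s)$, and let $\phi^n$ be this solution for the right side $-g^n$, where
\[
g^n=\tau\nu V\big(q'''+\tfrac25q'\big)+\big(\xi_0(X_{t_n}(s,y+h^n))-(h^n_s)^2\big)q''-\Phi_{t_n}(s,h^n)\,q' .
\]
The function $g^n$ is orthogonal to $q'$ by \eqref{q} and the definition of $\Phi$. From \eqref{low}, \eqref{hreg} and \eqref{cor},
\[
\|\phi^n\cosh y\|_{C^3}\lesssim\delta,\qquad\|(\phi^{n+1}-\phi^n)\cosh y\|_{C^2}\lesssim\delta^{5/3}.
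\]

Step 2: A supersolution. In the tube set $W^n=q(y)+\phi^n(s,y)+\gamma$. Join it smoothly, in the region $\frac12\nu^{-1/2}\le|z|\le\frac34\nu^{-1/2}$, to the constants $\pm1+\gamma$ on the two sides. The errors caused by this cutoff are negligible. We have $|W^n|\le1+o(1)$. Also $W^n\ge-1+\gamma/2$, because $|\phi^n|\le e^{-2|y|}+\Ot(\delta^2)$ and $1+q\ge e^{-2|y|}$.

Using \eqref{lap}, \eqref{hreg} and $\nu,\gamma\le\delta$, we obtain
\begin{align*}
-\Delta W^n+af(W^n)={}&(h^n_{ss}+\nu\kappa)q'+\big(\xi_0-(h_s^n)^2\big)q''\\
&+(\mathcal{H}-\partial_s^2)\phi^n+\gamma f'(q)+\Ot(\delta^{5/3}).
\end{align*}
The remainder consists of three kinds of terms. Products of derivatives of $h^n$ and of $\phi^n$ are $\Ot(\delta^{5/3})$. The remaining geometric terms from \eqref{lap} are $\Ot(\nu\delta^{2/3})$. Terms at least quadratic in $(\xi_0,\phi^n,\gamma)$ are $\Ot(\delta^2)$.

At a fixed point of $M$, one time step changes $z$ by $-\tau\nu V+O(\nu^2)$ and $s$ by $O(\nu)$, both in $C^2$. Hence $W^{n+1}-W^n=-\tau\nu Vq'+o(\gamma)$ in $C^2$, and
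\[
(1-\tau\Delta)\frac{W^{n+1}-W^n}{\tau}=-\nu V(q'-\tau q''')+o(\gamma).
\]
Adding the last two displays and using the equation for $\phi^n$ gives
\[
\frac{(1-\tau\Delta)W^{n+1}-W^n}{\tau}+af(W^n)=\Lambda^nq'+\gamma f'(q)+o(\gamma)\ge\gamma,
\]
by \eqref{q}, \eqref{hineq} and $5>3\sqrt2$. Outside the tube the left side equals $af(\pm1+\gamma)\ge\gamma$. Applying $R$, we conclude that
\begin{equation}\label{super}
W^{n+1}\ge\T_aW^n+\tau\gamma .
\end{equation}

Step 3: Initial ordering. Let $n_1=n_0+k$ and $n_2=\lceil P\rceil$. Choose a compact set $\Omega\subset\{u_0<0\}$, fixed on the unit sphere, whose interior contains $\Sigma_0$ and its negative side. For a fixed smooth function $g$ on $\Sp$ we have $Rg=g+O(\nu^2)$. Thus $U^{n_1}$ differs by $o(1)$ from the $n_1$-th iterate of $u\mapsto u-\tau f(u)$ applied to $u_0$. It follows that $U^{n_1}\le-c$ near $\Omega$, for some $c\in(0,1)$.

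Let $\beta_n$ be the supremum of $(1+U^n)_+$ over the points of $M$ within distance $(n_2-n)P$ of $\Omega$. On $[-1,-c]$ we have $f(u)\ge c(1+u)$. Monotonicity, the tail bound for $R$ and Lemma \ref{lem:shadow} therefore give, inductively,
\[
\beta_{n+1}\le(1-\tau c/2)\beta_n+o(\gamma),\qquad n_1\le n<n_2 .
\]
So $U^{n_2}\le-1+o(\gamma)$ on $\Omega$. In the same way, $f(1+x)\ge2x$ for $x\ge0$ gives $U^{n_2}\le1+o(\gamma)$ on $M$. Since $W^{n_2}=1+\gamma$ outside $\Omega$, we have $U^{n_2}\le W^{n_2}$.

Step 4: Comparison. By \eqref{super}, Lemma \ref{lem:shadow} and the monotonicity of $\T_a$, the inequality $U^n\le W^n$ persists for all $n\ge n_2$ with $t_n\in I$. Thus $u^n\le W^n+o(1)$. Theorem \ref{thm:stab} supplies the lower bound $u^n\ge-1-o(1)$.
\end{proof}

The scheme is odd in $u$. It therefore suffices, in both theorems below, to control the negative phase. The same argument for $-u^n$ controls the positive phase.

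\subsection{The case of $m\gg\nu^{-7/2}\log(1/\nu)$}

\begin{theorem}[Convergence to curvature flow]\label{thm:flow}
Let Assumption \ref{ass} hold, and suppose that $m\nu^{7/2}/\log(1/\nu)\to\infty$. Let $(\Gamma_t)_{0\le t\le T}$ be a smooth solution of
\begin{equation}\label{flow}
V=\frac{\kappa}{1+2\tau/5}
\end{equation}
starting from $\Gamma_0$. Then the scheme follows $(\Gamma_t)_{0\le t\le T}$.
\end{theorem}
\begin{proof}
Let $\Sigma_t=\{d_t=-\rho_1e^{C_1t}\}$ on the unit sphere. Passing from $\Gamma_t$ to $\Sigma_t$ lowers the velocity by $C_1\rho_1e^{C_1t}$ and changes the curvature by $O(\rho_1e^{C_1t})$. Hence, for a large $C_1$ and every sufficiently small $\rho_1>0$,
\begin{equation}\label{strict}
\kappa-(1+\tfrac25\tau)V\ge\rho_1\quad\text{on }\Sigma_t .
\end{equation}
Since $\rho_1$ is arbitrary, it is enough to verify the hypotheses of Lemma \ref{lem:barrier} for this family. Set
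\[
L=\nu^{-1/2},\qquad B=\delta\sqrt{L\log(1/\nu)},\qquad\vartheta=LB=\delta\nu^{-3/4}\sqrt{\log(1/\nu)}.
\]
The hypothesis on $m$ says that $\vartheta\to0$. For periodic functions of $s$, write
\[
[\varphi]=\sup_{0\le s_2-s_1\le L}\Big|\int_{s_1}^{s_2}\varphi\dd s\Big|,\qquad\|h\|_*=\|h\|_\infty+L\|h_s\|_\infty .
\]

Step 1: Cancellation along the curve. We claim that, with probability tending to one,
\begin{equation}\label{cancel}
[\partial_c^j\Phi_t(\cdot,c)]+[\nu\,\partial_t\partial_c^j\Phi_t(\cdot,c)]\le CB\qquad(0\le t\le T,\ |c|\le1,\ j\le2).
\end{equation}
Up to a negligible error, $\int_{s_1}^{s_2}\partial_c^j\Phi_t\dd s$ equals $\int G\xi_0\dd\omega=\int S_{r_0}G\dd\xi$. Here $G=\mathbf{1}_{[s_1,s_2]}(s)\,\partial_c^j\psi(z-c)/J$ in the tube, and $G=0$ elsewhere. We have $\|S_{r_0}G\|_\infty\le C$ and $\|S_{r_0}G\|_{L^2}^2\le CL$. Bernstein's inequality for independent sums bounds this integral by $CB$. The probability of failure is below any prescribed power of $\nu$ if $C$ is large.

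In the tube, $\nu\partial_tX_t=A_1\partial_sX_t+A_2\partial_zX_t$ with $A_1,A_2$ bounded in $C^1$. Integration by parts in $s$ and $z$ turns the integral of $\nu\partial_t\partial_c^j\Phi_t$ into one of the same kind, plus endpoint terms $\Ot(\delta)=o(B)$. All these integrals have polynomially bounded Lipschitz constants in $(t,c,s_1,s_2)$. A union bound over a net proves \eqref{cancel}.

Step 2: A contraction. Suppose that $[\Psi(\cdot,c)]+[\partial_c\Psi(\cdot,c)]\le B'$ for $|c|\le1$. Then
\begin{equation}\label{young}
[\Psi(\cdot,h)\,w]\le CB'\|w\|_*\qquad\text{whenever }\|h\|_*\le1 .
\end{equation}
To see this, put $\Xi(s,c)=\int_{s_1}^s\Psi(s',c)\dd s'$, write $\Psi(s,h)=\frac{\mathrm{d}}{\mathrm{d}s}\Xi(s,h(s))-\Xi_c(s,h)h_s$, and integrate by parts.

The operator $\mathcal{G}=(L^{-2}-\partial_s^2)^{-1}$ is convolution with $\frac L2e^{-|s|/L}$. Integration by parts on consecutive intervals of length $L$ gives $\|\mathcal{G}\varphi\|_*\le CL[\varphi]$. Apply \eqref{young} to $\Phi_t$ and $\partial_c\Phi_t$. It follows that the map $h\mapsto\mathcal{G}\Phi_{t_n}(\cdot,h)$ sends the ball $\|h\|_*\le1$ into the ball of radius $C\vartheta$, with Lipschitz constant $C\vartheta$. Its fixed point $h^n$ satisfies
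\begin{equation}\label{fixed}
h^n_{ss}+\Phi_{t_n}(s,h^n)=\nu h^n,\qquad\|h^n\|_*\le C\vartheta .
\end{equation}
By the second bound in \eqref{cancel}, one time step changes this map by $O(\nu\vartheta)$. Therefore $\|h^{n+1}-h^n\|_*\le C\nu\vartheta$.

Step 3: Conclusion. Equation \eqref{fixed} gives $\|h^n_{ss}\|_{W^{1,\infty}}\lesssim\delta$ and $\|h^{n+1}_{ss}-h^n_{ss}\|_\infty\lesssim\nu\delta$. Since $\delta\le\nu^{3/4}$, also $|h_s^n|\le CB\lesssim\delta^{2/3}$. Take $\gamma=\rho_1\nu/6$, which lies in $[\delta^{7/5},\delta]$. Then \eqref{hreg} holds. By \eqref{strict} and \eqref{fixed}, $\Lambda^n\ge\nu(\rho_1-C\vartheta)\ge5\gamma$.
\end{proof}

\begin{remark}
The factor $1+2\tau/5$ comes from the time discretization alone. With $\xi=0$, the proof gives \eqref{flow} for the Galerkin scheme with exact integrals.
\end{remark}

\subsection{The case of $m\le c\,\nu^{-7/2}$}

\begin{theorem}[Permanent pinning]\label{thm:pin}
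There is an absolute constant $c_*>0$ with the following property. If Assumption \ref{ass} holds and
\[
m\le c_*\big(1+\max_{\Gamma_0}|\kappa|\big)^{-3/2}\nu^{-7/2},
\]
then the scheme follows the constant family $\Gamma_t=\Gamma_0$, $0\le t<\infty$.
\end{theorem}

In this regime $\delta=\lambda^{-1/2}$. We use the constant family $\Sigma=\{d_0=-\rho_1\}$, where $\rho_1$ is small and the curvature of $\Sigma$ is at most $1+\max_{\Gamma_0}|\kappa|$ in absolute value. Replace $z$ by
\[
\zeta=\int_0^zJ\dd z'=z+O(\nu z^2),\qquad\text{so that }\mathrm{d}\omega=\mathrm{d}s\dd\zeta .
\]
The tube occupies a fraction $\pi_0=O(\nu^{1/2})$ of $M$. The laws $\mathrm{Bin}(m,\pi_0)$ and $\mathrm{Poisson}(m\pi_0)$ differ by at most $\pi_0$ in total variation \cite{BH}. Outside an event of probability $o(1)$, we may thus identify the nodes in the tube with the points, lying in the tube, of a Poisson process $\{(s_j,\zeta_j)\}$ of intensity $\lambda$ on the whole cylinder.

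Let $\bar\psi=\psi\mathbf{1}_{[-P,P]}$. For a continuous periodic function $h$, define the signed measure
\[
\mathcal{K}[h]=\frac1\lambda\sum_j\bar\psi\big(\zeta_j-h(s_j)\big)\bm{\delta}_{s_j}.
\]
We first build a barrier for these point forces. The idea of choosing a barrier step by step, so that its slope is a random walk with drift, appears for a lattice model in \cite{DJS}. Here each step has the Larkin length $\delta^{-2/3}$.

\begin{lemma}\label{lem:kick}
There is an absolute constant $\theta>0$ such that, with probability tending to one, some periodic Lipschitz function $\bar h$ satisfies
\[
0<\bar h\le CP^2,\qquad|\bar h_s|\le CP\delta^{2/3},\qquad\bar h_{ss}+\mathcal{K}[\bar h]\ge\theta\delta^{4/3}\quad\text{as measures}.
\]
\end{lemma}
\begin{proof}
Put $L=\delta^{-2/3}$ and $\sigma=s/L$. The Poisson measure $\mathcal{N}(\mathrm{d}\sigma,\mathrm{d}\zeta)$ then has intensity $L^4$. The case of equality in the required inequality becomes
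\begin{equation}\label{sde}
\mathrm{d}h=p\dd\sigma,\qquad\mathrm{d}p=\theta\dd\sigma-L^{-2}\int\bar\psi(\zeta-h)\,\mathcal{N}(\mathrm{d}\sigma,\mathrm{d}\zeta),
\end{equation}
and the inequality allows additional upward jumps of the slope $p$. Solutions of \eqref{sde} are piecewise quadratic.

The intensity is invariant under translations in $\zeta$, and $\bar\psi$ is odd. Hence $p(\sigma)-p(0)-\theta\sigma$ is a centered compound Poisson process. Its jumps are at most $\|\psi\|_\infty$ in size, and its variance per unit length is at most $\|\psi\|_{L^2}^2$. In particular, its supremum over a fixed interval has exponential moments bounded uniformly in $\nu$.

Step 1: An upward jump can lead to a lower slope. Run two solutions from the same point in the same environment, with $p_2(0)=p_1(0)+1$. Put $Y=p_2-p_1$ and $Z=h_2-h_1$, so that $Z'=Y$. The law of $(Y,Z)$ does not depend on $\theta$ or on the initial data. The process $Y$ is a martingale, and for $\sigma\ge1$,
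\[
\E Y(\sigma)=1,\quad\E Y(\sigma)^2=1+\E\int_0^\sigma\|\bar\psi(\cdot-Z)-\bar\psi\|_{L^2}^2\dd\sigma',\quad\E Y(\sigma)^4\le C\sigma^2 .
\]
By Doob's inequality, there is an absolute $\sigma_0\in(0,1)$ with $\Pr(Z(\sigma_0)\ge\sigma_0/2)\ge3/4$. We claim that, for a large absolute constant $\sigma_1\ge2$,
\begin{equation}\label{gain}
\E Y(\sigma_1)_-\ge c_1:=\frac{\sigma_0}{16\sigma_1},\qquad\text{where }Y_-=\max\{-Y,0\}.
\end{equation}
Suppose not. Since $Y_-$ is a submartingale, $\E\int_0^{\sigma_1}Y_-\dd\sigma\le\sigma_0/16$. By Markov's inequality, with probability at least $1/2$ we then have $Z\ge\sigma_0/4$ throughout $[\sigma_0,\sigma_1]$. For such shifts, $\|\bar\psi(\cdot-Z)-\bar\psi\|_{L^2}$ is bounded below by an absolute constant when $\nu$ is small. So $\E Y(\sigma_1)^2\ge c\sigma_1$, and H\"older's inequality gives
\[
\E|Y(\sigma_1)|\ge\frac{(\E Y(\sigma_1)^2)^{3/2}}{(\E Y(\sigma_1)^4)^{1/2}}\ge c'\sqrt{\sigma_1},
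\]
with $c'$ independent of $\sigma_1$. But $\E|Y(\sigma_1)|=1+2\E Y(\sigma_1)_-\le3$. For large $\sigma_1$ this is a contradiction, which proves \eqref{gain}. Fix $\theta=c_1/(2\sigma_1)$.

Step 2: An arch. Start at height zero with slope $P$. On each successive block of length $\sigma_1$, run the two solutions of Step 1 from the current height and slope. Keep the one whose final slope is smaller. The resulting path satisfies the required inequality, and its slope at the end of the block is $p_1-Y_-$.

Disjoint blocks are independent, and the law of $\mathcal{N}$ is invariant under the maps $(\sigma,\zeta)\mapsto(\sigma,\zeta-c-c'\sigma)$. The increments of the slope over the blocks are therefore independent and identically distributed. Their mean is at most $\theta\sigma_1-c_1=-c_1/2$. They have uniformly bounded exponential moments, as do the oscillations of the slope within a block. Chernoff's bound gives an absolute $c_2>0$ such that, with probability at least $1-Ce^{-cP}$,
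\[
p\ge P/2\ \text{ on }[0,2],\qquad -CP\le p(\sigma)\le2P-c_2\sigma\ \text{ on }[0,4P/c_2].
\]
On this event the path is positive on $(0,2]$, returns to zero no later than $4P/c_2$, and has height $O(P^2)$. Call its portion up to the first return an \emph{arch}.

Step 3: Closing the curve. In the variable $\sigma$, the length of the curve lies between $c\nu^{-1/2}$ and $C\nu^{-1}$, so no arch wraps around it. Start an arch at each of $O(\nu^{-1})$ points with gaps at most one. By a union bound, all these constructions succeed with probability tending to one.

Let $\bar h$ be the maximum of the arches defined at each point. It is everywhere positive, so the maximum is never attained at an end of an arch. It is continuous and piecewise quadratic, with $\bar h_{\sigma\sigma}=\theta$ on each piece. At a break point, the jump of its slope is at least that of any arch attaining the maximum there. Thus $\bar h$ has all the required properties.
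\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pin}]
Step 1: From point forces to $\Phi$. Put $\varphi(s)=\Phi(s,\bar h(s))$, so that $\|\varphi\|_{W^{1,\infty}}\lesssim\delta$. Fix an even, nonnegative $\varrho\in C_c^\infty(-1,1)$ of integral one. We claim that
\begin{equation}\label{transfer}
\|\varrho*(\varphi-\mathcal{K}[\bar h])\|_\infty\lesssim\delta^{5/3}.
\end{equation}
Fix $s_0$, and let $G(s,\zeta)=\varrho(s_0-s)\psi(\zeta-\bar h(s))\chi(\nu^\varepsilon|\zeta|)$. Its support meets $\Ot(1)$ unit cells. Since $\psi$ is odd, $\int G\dd\omega$ is negligible. Up to negligible errors,
\[
\varrho*\mathcal{K}[\bar h](s_0)=\int G\dd\xi,\qquad\varrho*\varphi(s_0)=\int G\xi_0\dd\omega+\Ot(\nu\delta).
\]
Let $G_0$ be obtained from $G$ by replacing $\bar h(s)$ with $\bar h(s_0)$. Each $C^j$ norm of $G_0$ is bounded, so
\[
\int G_0\dd\xi-\int G_0\xi_0\dd\omega=\int(G_0-S_{r_0}G_0)\dd\xi
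\]
is negligible. Also $|G-G_0|_1\lesssim\delta^{2/3}$. By \eqref{low}, the integrals of $G-G_0$ against $\xi$ and against $\xi_0\omega$ are both $\Ot(\delta^{5/3})$. The dependence of $\bar h$ on the nodes is harmless, because \eqref{low} holds for all test functions simultaneously. This proves \eqref{transfer}.

Step 2: Smoothing. The measure $\varrho-\bm{\delta}_0$ is even and has mass zero. It is therefore the second derivative of a compactly supported Lipschitz function $\Psi$. Set
\[
h=\varrho*\bar h+\Psi*\varphi,\qquad\text{so that}\qquad h_{ss}=\varrho*(\bar h_{ss}+\varphi)-\varphi .
\]
Then $\|h-\bar h\|_\infty+\|h_s\|_{W^{2,\infty}}\lesssim\delta^{2/3}$, and hence $\Phi(s,h)-\varphi=\Ot(\delta^{5/3})$. By Lemma \ref{lem:kick} and \eqref{transfer},
\[
h_{ss}+\Phi(s,h)\ge\theta\delta^{4/3}-\Ot(\delta^{5/3}).
\]

Step 3: Comparison with curvature. We have $\delta^{4/3}=\nu\big(4\pi/(m\nu^{7/2})\big)^{2/3}$. With $c_*=4\pi(\theta/4)^{3/2}$, the hypothesis on $m$ gives $\nu|\kappa|\le\theta\delta^{4/3}/4$ on $\Sigma$. Lemma \ref{lem:barrier} now applies on $I=[0,\infty)$, with $V=0$, $h^n=h$ and $\gamma=\theta\delta^{4/3}/10$. Since $\rho_1$ is arbitrarily small, the theorem follows.
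\end{proof}

\section{Conclusions and discussions}\label{sec:conc}

Random quadrature needs many more nodes to move an interface than to keep the scheme stable. Table \ref{tab} summarizes the results. In its first row, a computed circular drop smaller than a hemisphere survives forever, although curvature flow removes it in finite time.

\begin{table}[htbp]
\centering\small
\caption{Behavior of the scheme under Assumption \ref{ass}}\label{tab}
\begin{tabular}{|c|c|c|}\hline
Number of random nodes & Stability & Limiting motion\\\hline
$\nu^{-2-b}\le m\le c\,\nu^{-7/2}$ & Theorem \ref{thm:stab} & $V=0$ (Theorem \ref{thm:pin})\\\hline
$m\gg\nu^{-7/2}\log(1/\nu)$ & Theorem \ref{thm:stab} & $V=\kappa/(1+2\tau/5)$ (Theorem \ref{thm:flow})\\\hline
\end{tabular}
\end{table}

Two examples show that the MZ inequality does not separate these regimes. First take $N\asymp\nu^{-8/5}$, $m\asymp\nu^{-17/5}$ and $u^0=\mathcal{L}_Nu_0$. Then \eqref{MZ} holds with $\eta\to0$ and the energy decreases, yet the interface is frozen. Next take $N\asymp\nu^{-3}$, $m\asymp\nu^{-4}$ and any $u^0$ satisfying (III). Then $m\ll\dim\mathbb{P}_N$, so \eqref{MZ} fails for every $\eta<1$, yet the interface converges to curvature flow.

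The results leave several questions open. They do not cover the window between $c\,\nu^{-7/2}$ and $\nu^{-7/2}\log(1/\nu)$; the logarithm enters only through the union bound in \eqref{cancel}. Degrees between $\nu^{-1-b}$ and $\nu^{-3/2}$ are covered only for the filtered scheme, because the sharp spectral projection has a long-tailed kernel. The comparison argument requires $\tau<1/2$. Finally, Lemma \ref{lem:kick} uses the fact that the interface is a curve, so higher-dimensional spheres need a different construction.

\end{document}
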